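\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.05in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Ec}{\mathbf{E}_c}
\newcommand{\R}{\mathbf{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\db}{\,\hat{\mathrm{d}}B}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Global Maximum Principle for Monotone Forward-Backward Doubly Stochastic Systems with Controlled Diffusions and Applications}
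\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove a maximum principle in global form for fully coupled, strongly monotone forward-backward doubly stochastic differential equations (FBDSDEs) in which both diffusion coefficients contain the control. The control domain is an arbitrary subset of a Euclidean space, and controls may depend on both noises. The principle is pointwise and uses only the first order adjoint equation. It holds in all dimensions for $C^1$ coefficients whose derivatives in the martingale variables $(z,Z)$ are Lipschitz in these variables, and it has the form of a quasiconvexity inequality for the Hamilton function. Conversely, all pointwise data satisfying this inequality come, up to an arbitrarily small perturbation, from an optimal control. For scalar noises we obtain an explicit principle for coefficients that are only $C^1$. An example shows that the uncorrected Pontryagin inequality fails. As an application we characterize the Nash equilibria of a class of linear-convex games with arbitrary action sets.
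\end{abstract}

\section{Introduction}

The maximum principle replaces an optimal control problem by a pointwise minimization over the control domain. For stochastic systems its form depends on whether the control acts on the noise. Peng \cite{Peng} treated the system
\begin{equation}
\mathrm{d}x_t=b(t,x_t,v_t)\dd t+\sigma(t,x_t,v_t)\dd W_t
\end{equation}
with a non-convex control domain. He found that the Hamilton function must be corrected by a quadratic term, whose coefficient solves a second order adjoint equation. For forward-backward systems
\begin{equation}
\left\{\begin{array}{l}
\mathrm{d}x_t=b(t,x_t,Y_t,Z_t,v_t)\dd t+\sigma(t,x_t,Y_t,Z_t,v_t)\dd W_t,\\
\mathrm{d}Y_t=-F(t,x_t,Y_t,Z_t,v_t)\dd t+Z_t\dd W_t,
\end{array}\right.
\end{equation}
Yong \cite{Yong} and Wu \cite{Wu} gave necessary conditions containing unknown parameters. Hu \cite{Hu} removed these parameters in the decoupled case. Hu, Ji and Xue \cite{HJX} did so in the coupled case, assuming weak coupling and bounded second derivatives. In their principle the variable $Z$ is shifted by the solution of an algebraic equation.

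Equations with both a forward and a backward It\^o integral were introduced by Pardoux and Peng \cite{PP} to represent solutions of stochastic partial differential equations. Peng and Shi \cite{PS} solved the fully coupled version under a monotonicity condition. The corresponding control system is
\begin{equation}\label{sys}
\left\{\begin{array}{l}
\mathrm{d}y_t=f(t,\zeta_t,v_t)\dd t+g(t,\zeta_t,v_t)\dd W_t-z_t\db_t,\\
\mathrm{d}Y_t=-F(t,\zeta_t,v_t)\dd t-G(t,\zeta_t,v_t)\db_t+Z_t\dd W_t,\\
y_0=x,\qquad Y_T=h(y_T),
\end{array}\right.
\end{equation}
where $\zeta=(y,Y,z,Z)$, with the cost
\begin{equation}\label{cost}
J(v)=\E\Big[\int_0^T l(t,\zeta_t,v_t)\dd t+\Phi(y_T)+\gamma(Y_0)\Big].
\end{equation}
Zhang and Shi \cite[Theorem 10]{ZS} considered scalar $y,Y$ and a non-convex domain $\cU$, and assumed that $g$ and $G$ \emph{do not contain the control}. Their theorem states that an optimal control $u$, with adjoint process $\pi$ and Hamilton function $H$, satisfies
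\begin{equation}\label{plain}
H(t,\zeta_t,v,\pi_t)\ge H(t,\zeta_t,u_t,\pi_t),\qquad v\in\cU .
\end{equation}
They left controlled diffusions for later work, and in \cite{ZS2} they obtained the local condition $\ip{H_v}{v-u_t}\ge0$ for convex $\cU$. Related first order conditions are known for backward systems \cite{HPW}, state constraints \cite{JWZ}, partial observation \cite{SZ} and mean-field systems \cite{SW}. Non-convex domains have also been approached through measure-valued controls \cite{Bah,AG}, which leads to inequalities of the uncorrected form \eqref{plain}. For the problem \eqref{sys}--\eqref{cost}, however, \eqref{plain} is false in general once $g$ contains the control (Example \ref{ex}). We know of no earlier result that supplies the correction for this system.

In this paper $\cU$ is arbitrary, all four coefficients contain the control, and $y,Y$ take values in $\R^n$. We keep the monotonicity condition and the admissible controls of \cite{ZS}. Put $\xi=(z,Z)$ and consider the Weierstrass excess
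\[
\cE_t(\eta,v)=H(t,y_t,Y_t,\xi_t+\eta,v,\pi_t)-H(t,\zeta_t,u_t,\pi_t)-\ip{H_\xi(t,\zeta_t,u_t,\pi_t)}{\eta}.
\]
For $C^1$ coefficients with the usual growth bounds we prove the following.
\begin{enumerate}
\item Suppose that the $\xi$-derivatives of the coefficients are Lipschitz in $\xi$. Then, in all dimensions, $\cE_t$ has nonnegative mean along every oscillation of $(\xi,v)$ in which the forward and backward integrals cancel, with an explicit error term when they do not. Every $v\in\cU$ can be tested in this way, and a finite-dimensional inequality follows (Theorem \ref{main}). Proposition \ref{converse} is a converse.
\item Without the Lipschitz assumption, if $W$ and $B$ are scalar, then $\cE_t(\eta^\pm,v)\ge0$ for all $v\in\cU$, where $\eta^\pm$ solve two algebraic equations. In all dimensions, \eqref{plain} holds for each $v$ that leaves the values of $g$ and $G$ unchanged (Theorem \ref{mainC1}). This contains the theorem of Zhang and Shi.
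\end{enumerate}
No second order adjoint equation, weak coupling or moment beyond the second is needed. The results rely on the presence of $B$ and on the freedom of the controls to depend on it, so they do not contain those of \cite{Peng,Hu,HJX}.

The main difficulty is that a spike of length $\theta$ in $g$ or $G$ moves the state by $\sqrt\theta$, while monotonicity gives only $L^2$ estimates, which are too weak for a second order expansion. We spread the spike over a rapidly oscillating random set of density $\theta$, and add an oscillation of $(z,Z)$ for which the two stochastic integrals cancel. Then $(y,Y)$ moves only by $O(\theta)$. For scalar noises such an oscillation is explicit. For vector noises it must be constructed, and Lemmas \ref{scramble} and \ref{corrector}, which do this, are the core of the paper.

Several ideas are borrowed. Oscillating variations with correctors are used for elliptic equations with controlled coefficients by Casado-D\'iaz, Couce-Calvo and Mart\'in-G\'omez \cite{CCM} and by Lou and Yong \cite{LY}. Our two principles are analogues of the quasiconvexity and rank-one conditions in the calculus of variations \cite{Mor,Mey}. Lemma \ref{scramble} uses Banach--Saks averaging, and Lemma \ref{corrector} adapts the iteration of Zarantonello \cite{Zar}.

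Section 2 fixes the problem and the assumptions. Section 3 constructs the variations and estimates them. Section 4 contains the maximum principle, its converse and an example. Section 5 treats nonzero sum games.

\section{Statement of the problem}

Let $W$ and $B$ be independent Brownian motions on $[0,T]$, of dimensions $d\ge1$ and $m\ge1$, on a complete probability space $(\Omega,\cF,P)$. Put $\cF_t=\cF^W_t\vee\cF^B_{t,T}$, where $\cF^B_{t,T}$ is generated by the increments of $B$ on $[t,T]$ and all $\sigma$-fields are completed. A process is \emph{adapted} if it is jointly measurable and $\cF_t$-measurable at each $t$. The space $M^2$ consists of the adapted processes with $\|\varphi\|^2=\E\int_0^T|\varphi_t|^2\dd t<\infty$.

A bounded process is \emph{elementary} if on each interval $(t_j,t_{j+1}]$ of some dyadic partition it equals an $\cF^W_{t_j}\vee\cF^B_{t_{j+1},T}$-measurable variable. These processes are dense in $M^2$. Indeed, if $\varphi$ is orthogonal to them, then $\E[\varphi_t\mid\cF^W_a\vee\cF^B_{b,T}]=0$ for a.e.\ $t$ and all dyadic points $a<t<b$, and we let $a\uparrow t$, $b\downarrow t$.

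Let $\cU$ be any nonempty subset of a Euclidean space, and let $\cU_{ad}$ be the set of $\cU$-valued processes in $M^2$. We minimize \eqref{cost} over $\cU_{ad}$ subject to \eqref{sys}. Here $y,Y,f,F$ take values in $\R^n$, while $z,G$ take values in $\R^{n\times m}$ and $Z,g$ in $\R^{n\times d}$. We write
\[
X=(y,Y),\qquad \xi=(z,Z),\qquad \zeta=(X,\xi),\qquad A=(-F,f,-G,g).
\]
The state equation can also be written as
\begin{equation}
\mathrm{d}X=b\dd t+\sigma\dd W-\rho\db,\qquad
b=\binom{f}{-F},\quad \sigma=\binom{g}{Z},\quad \rho=\binom{z}{G}.
\end{equation}
In the following assumptions $L,C,\mu$ are positive constants and $\Gamma\in M^2$.
\begin{enumerate}
\item[(H1)] $A$ and $l$ are adapted for fixed $(\zeta,v)$ and differentiable in $\zeta$. The functions $A,l,A_\zeta,l_\zeta$ are continuous in $(\zeta,v)$. The functions $h,\Phi,\gamma$ are $C^1$.
\item[(H2)] $A$ is $L$-Lipschitz in $\zeta$, $h$ is $L$-Lipschitz, and $|A(t,0,v)|\le\Gamma_t+C|v|$.
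\item[(H3)] $\ip{A(t,\zeta,v)-A(t,\bar\zeta,v)}{\zeta-\bar\zeta}\le-\mu|\zeta-\bar\zeta|^2$ and $\ip{h(y)-h(\bar y)}{y-\bar y}\ge0$.
\item[(H4)] $|l(t,0,v)|\le\Gamma_t^2+C|v|^2$, $\ |l_\zeta|\le\Gamma_t+C(|\zeta|+|v|)$, and $\Phi_y,\gamma_Y$ grow at most linearly.
\end{enumerate}
We denote by (H3)$'$ the condition (H3) for $(-A,-h)$. The substitution $(Y,Z)\to(-Y,-Z)$ exchanges the two, so it suffices to treat (H3). The growth bounds replace the boundedness assumed in \cite{ZS}. The next assumption is used only where it is named.
\begin{enumerate}
\item[(H5)] $A_\xi$ and $l_\xi$ are Lipschitz in $\xi$, with a constant $L'$.
\end{enumerate}

An \emph{It\^o process} is a continuous adapted process $V$ with $V_0\in L^2$ and $\mathrm{d}V=\varphi\dd t+\alpha\dd W-\beta\db$, where $\varphi,\alpha,\beta\in M^2$. The next statement is contained in \cite[Lemma 1.3 and Theorem 1.1]{PP}, combined with time reversal.

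\begin{proposition}\label{ito}
{\rm(a)} For It\^o processes $V$ and $V'$,
\[
\E\ip{V_T}{V'_T}-\E\ip{V_0}{V'_0}=\E\int_0^T\big(\ip{V}{\varphi'}+\ip{\varphi}{V'}+\ip{\alpha}{\alpha'}-\ip{\beta}{\beta'}\big)\dd t .
\]
If $V$ is scalar and $\Psi\in C^2$, then $\mathrm{d}\Psi(V)=\Psi'(V)\dd V+\frac12\Psi''(V)(|\alpha|^2-|\beta|^2)\dd t$.

{\rm(b)} Let $c\in\R$ and $\varphi\in M^2$. The equation $\mathrm{d}V=(cV+\varphi)\dd t+\alpha\dd W-\beta\db$ has a unique solution $(V,\beta)$ for given $\alpha\in M^2$ and $V_0\in L^2(\cF_0)$. It has a unique solution $(V,\alpha)$ for given $\beta\in M^2$ and $V_T\in L^2(\cF_T)$.
\end{proposition}

We need the theorem of Peng and Shi \cite{PS} with inhomogeneous terms, and recall their argument. Put $\|\zeta\|_*^2=\|\zeta\|^2+\E|y_T|^2+\E|Y_0|^2$.

\begin{proposition}\label{wp}
Let $A(t,\zeta)$ be adapted and $h(y)$ be $\cF_T$-measurable. Suppose that both are $L$-Lipschitz, square integrable at the origin, and satisfy {\rm(H3)} or {\rm(H3)$'$}. For $\varphi\in M^2$, $\psi\in L^2(\cF_T)$ and $y_0\in L^2(\cF_0)$, the system \eqref{sys} with coefficients $A+\varphi$ and $h+\psi$ has a unique solution. The difference of two solutions with the same $y_0$ satisfies
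\begin{equation}\label{apriori}
\|\Delta\zeta\|_*\le C(L,\mu,T)\big(\|\Delta\varphi\|+\|\Delta\psi\|_{L^2}\big).
\end{equation}
\end{proposition}

\begin{proof}
Assume (H3). It\^o's formula for $\ip{\Delta y}{\Delta Y}$ gives
\[
\mu\|\Delta\zeta\|^2\le\|\Delta\varphi\|\,\|\Delta\zeta\|+\|\Delta\psi\|_{L^2}\|\Delta y_T\|_{L^2}.
\]
The equations themselves bound $\|\Delta y_T\|_{L^2}+\|\Delta Y_0\|_{L^2}$ by $C(\|\Delta\zeta\|+\|\Delta\varphi\|+\|\Delta\psi\|_{L^2})$. This proves \eqref{apriori}. For $A_0(\zeta)=-\zeta$ and $h_0(y)=y$ the system reads, with dots for given terms,
\begin{align*}
\mathrm{d}(Y-y)&=(Y-y+\cdots)\dd t+(2Z+\cdots)\dd W-(\cdots)\db,\\
\mathrm{d}(Y+y)&=(-Y-y+\cdots)\dd t+(\cdots)\dd W-(2z+\cdots)\db,
\end{align*}
with $(Y-y)_T=\psi$ and $(Y+y)_0=2y_0+(Y-y)_0$. Proposition \ref{ito}(b) solves these equations one after the other. The estimate \eqref{apriori} is uniform along $\lambda(A,h)+(1-\lambda)(A_0,h_0)$, $0\le\lambda\le1$. So the contraction principle extends solvability from $\lambda=0$ to $\lambda=1$ in steps of fixed length.
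\end{proof}

In particular every $v\in\cU_{ad}$ has a unique trajectory $\zeta^v$, and $J(v)$ is finite.

\section{Variational controls and variational estimates}

In this section (H1)--(H4) hold, $u\in\cU_{ad}$ is fixed, and $\zeta=(X,\xi)=\zeta^u$.

The variations are built from copies of a model oscillation. Let $(W',B')$ be the canonical Brownian motion of dimension $d+m$ on $[0,1]$, with probability space $(\Omega',P')$ and expectation $\E'$. We call the probability space $([0,1]\times\Omega',\mathrm{d}s\otimes\mathrm{d}P')$ the \emph{cell}. Its space of square integrable adapted processes is $M_c^2$, and
\[
\Ec\varphi=\E'\int_0^1\varphi_s\dd s,\qquad \|\varphi\|_c^2=\Ec|\varphi|^2 .
\]
The maps $(P_W\varphi)_s=\E'[\varphi_s\mid W']$ and $(P_B\varphi)_s=\E'[\varphi_s\mid B']$ are orthogonal projections in $M^2_c$.

\begin{definition}
Let $\alpha,\beta\in M_c^2$ be matrix valued, with equally many rows and with $d$ and $m$ columns respectively. The \emph{defect} of $(\alpha,\beta)$ is
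\[
R(\alpha,\beta)=\Big(\E'\Big|\int_0^1\alpha\dd W'-\int_0^1\beta\db'\Big|^2\Big)^{1/2}.
\]
The pair is \emph{balanced} if its defect is zero. Balanced pairs form a closed subspace $\mathcal B$.
\end{definition}

\begin{lemma}\label{bal}
{\rm(a)} If $(\alpha,\beta)$ is balanced, its potential $V_s=\int_0^s\alpha\dd W'-\int_0^s\beta\db'$ is adapted. If $(\alpha',\beta')$ is also balanced, then $\Ec\ip{\alpha}{\alpha'}=\Ec\ip{\beta}{\beta'}$.

{\rm(b)} $\alpha$ is the first member of a balanced pair if and only if $P_W\alpha=0$, and $\beta$ is the second member of one if and only if $P_B\beta=0$. In particular balanced pairs have mean zero.

{\rm(c)} $\operatorname{dist}((\alpha,\beta),\mathcal B)\le R(\alpha,\beta)\le\sqrt2\operatorname{dist}((\alpha,\beta),\mathcal B)$.
\end{lemma}

\begin{proof}
(a) $V_s$ is $\cF^{W'}_s\vee\cF^{B'}_{0,1}$-measurable. It equals $-\int_s^1\alpha\dd W'+\int_s^1\beta\db'$, so it is also $\cF^{W'}_1\vee\cF^{B'}_{s,1}$-measurable. By independence of increments it is $\cF^{W'}_s\vee\cF^{B'}_{s,1}$-measurable. The identity follows from the two It\^o isometries.

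(b), (c) Given $\alpha$, solve $\mathrm{d}V=\alpha\dd W'-\beta^0\db'$, $V_0=0$, by Proposition \ref{ito}(b). The variable $V_1$ is a function of $W'$, and backward integrals have conditional mean zero given $W'$. Hence $V_1=\int_0^1P_W\alpha\dd W'$, and $(\alpha-P_W\alpha,\beta^0)$ is balanced. For any $\beta$,
\[
\int_0^1\alpha\dd W'-\int_0^1\beta\db'=\int_0^1P_W\alpha\dd W'+\int_0^1(\beta^0-\beta)\db',
\]
and the last two terms are orthogonal. So $R(\alpha,\beta)^2=\|P_W\alpha\|_c^2+\|\beta-\beta^0\|_c^2$. This gives the first half of (b) and the first inequality in (c). Time reversal gives the second half of (b), and the isometries give the second inequality.
\end{proof}

For $I=[t_0,t_0+\tau]$ put $W^I_s=\tau^{-1/2}(W_{t_0+\tau s}-W_{t_0})$, and define $B^I$ likewise. The \emph{copy} on $I$ of an adapted process $\varphi$ on the cell is $\varphi^I_{t_0+\tau s}=\varphi_s(W^I,B^I)$. It is adapted, and
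\begin{equation}\label{scal}
\int_I\alpha^I\dd W-\int_I\beta^I\db=\tau^{1/2}\Big(\int_0^1\alpha\dd W'-\int_0^1\beta\db'\Big)(W^I,B^I).
\end{equation}
Copies on subintervals of the cell itself are defined in the same way. We write $\varphi^N$ for the process obtained by placing a copy of $\varphi$ on each of $N$ equal subintervals of $[0,T]$.

\begin{lemma}\label{avg}
{\rm(a)} Let $\varphi$ be adapted and in $L^p$ of the cell, $1\le p\le\infty$, and let $c\in L^{p'}([0,T]\times\Omega)$, where $1/p+1/p'=1$. Then $\E\int_0^Tc\,\varphi^N\dd t\to\Ec\varphi\cdot\E\int_0^Tc\dd t$ as $N\to\infty$.

{\rm(b)} If $\varphi$ is bounded and $c\in L^2$, then $\sup_t\E|\int_0^tc\,(\varphi^N-\Ec\varphi)\dd s|^2\to0$.
\end{lemma}

\begin{proof}
Let $\varphi$ be bounded with mean zero. The integrals of $\varphi^N$ over the $N$ subintervals are independent, centered and $O(1/N)$. Thus $\sup_t\E|\int_0^t\varphi^N\dd s|^2=O(1/N)$. This proves both claims when $c$ is a bounded random variable times the indicator of an interval. Such functions span a dense subspace of $L^1$ and of $L^2$, which gives (b), and (a) for bounded $\varphi$. For the rest of (a), truncate $\varphi$ and use H\"older's inequality with $\E\int_0^T|\varphi^N|^p\dd t=T\,\Ec|\varphi|^p$.
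\end{proof}

The next estimate measures a part of the drift error only after integration in time.

\begin{lemma}\label{stab}
Let $v\in\cU_{ad}$ and $\hat\zeta=(\hat X,\hat\xi)\in M^2$. Suppose that $\hat X$ is an It\^o process with $\hat y_0=x$, $\hat Y_T=h(\hat y_T)$ and
\[
\mathrm{d}\hat X=\big(b(t,\hat\zeta,v)+r^0+r^1\big)\dd t+\big(\sigma(t,\hat\zeta,v)+r^2\big)\dd W-\big(\rho(t,\hat\zeta,v)+r^3\big)\db,
\]
where $r^i\in M^2$. Then $\|\zeta^v-\hat\zeta\|_*\le C(L,\mu,T)\,\epsilon$, where
\[
\epsilon=\sup_t\Big\|\int_0^tr^0\dd s\Big\|_{L^2}+\|r^1\|+\|r^2\|+\|r^3\|.
\]
\end{lemma}

\begin{proof}
Solve $V_t+\int_0^t\beta\db=\int_0^tr^0\dd s$ by Proposition \ref{ito}(b). The two terms on the left are orthogonal, so $\sup_t\|V_t\|_{L^2}\le\epsilon$ and $\|\beta\|\le\epsilon$. Put $\tilde X=\hat X-V$. Let $\tilde z$ be the upper block of $\rho(t,\hat\zeta,v)+r^3-\beta$, and $\tilde Z$ the lower block of $\sigma(t,\hat\zeta,v)+r^2$. Then $\|\tilde\zeta-\hat\zeta\|_*\le C\epsilon$. By (H2), $\tilde\zeta$ solves \eqref{sys} with coefficients $A+\varphi$ and $h+\psi$, where $\|\varphi\|+\|\psi\|_{L^2}\le C\epsilon$. Now apply \eqref{apriori}.
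\end{proof}

We now freeze $(t,\omega)$, and omit $\omega$ from the notation. For $\eta=(\eta^z,\eta^Z)\in\R^{n\times m}\times\R^{n\times d}$ and $v\in\cU$ put
\[
\delta A_t(\eta,v)=A(t,X_t,\xi_t+\eta,v)-A(t,X_t,\xi_t,u_t),
\]
and define $\delta b_t,\delta\sigma_t,\delta\rho_t,\delta g_t,\delta G_t$ in the same way. Thus
\[
\delta\sigma_t=\binom{\delta g_t}{\eta^Z},\qquad\delta\rho_t=\binom{\eta^z}{\delta G_t}.
\]
The function $a_t=(-\delta G_t,\delta g_t)$ vanishes at $(0,u_t)$, is $L$-Lipschitz in $\eta$, and satisfies
\begin{equation}\label{mono}
\ip{a_t(\eta,v)-a_t(\eta',v)}{\eta-\eta'}\le-\mu|\eta-\eta'|^2 .
\end{equation}

\begin{definition}
A \emph{test pair} is a process $(\eta,w)\in M^2_c$ with values in $(\R^{n\times m}\times\R^{n\times d})\times\cU$. Its \emph{defect} and its \emph{size} at $(t,\omega)$ are
\begin{align*}
R_t(\eta,w)&=R\big(\delta\sigma_t(\eta,w),\delta\rho_t(\eta,w)\big),\\
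\cD_t(\eta,w)&=\Ec\big(|\eta|^2+|w-u_t|^2+\one_{\{w\ne u_t\}}\big)+|\Ec\,\delta b_t(\eta,w)|+R_t(\eta,w).
\end{align*}
A test pair is \emph{simple} if it takes finitely many values. In a simple pair we also allow $w$ to take a symbolic value $*$, which is read as $u_t(\omega)$.
\end{definition}

For a fixed simple pair, $R_t$ and $\cD_t$ are adapted processes.

Let $D_1,\dots,D_J\subset[0,T]\times\Omega$ be disjoint sets with adapted indicators, and let $(\eta_j,w_j)$ be simple test pairs. Our variational control, and the oscillation that accompanies it, are
\begin{equation}\label{var}
(\eta^{(N)}_t,v^{(N)}_t)=\begin{cases}\big((\eta_j)^N_t,(w_j)^N_t\big)&\text{on }D_j,\\ (0,u_t)&\text{outside }\bigcup_jD_j.\end{cases}
\end{equation}
Clearly $v^{(N)}\in\cU_{ad}$. Let $\chi_i$ be the indicators of a finite adapted partition of the cell on whose pieces all $(\eta_j,w_j)$ are constant. Any adapted function $\Psi_t(\eta,v)$ that vanishes at $(0,u_t)$ has adapted coefficients $c_i$, independent of $N$, such that
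\begin{equation}\label{expand}
\Psi_t(\eta_t^{(N)},v_t^{(N)})=\sum_ic_i(t)\,(\chi_i)^N_t,\qquad
\Psi^\circ_t:=\sum_j\one_{D_j}\Psi_t(\eta_j,w_j)=\sum_ic_i(t)\chi_i .
\end{equation}
If the $c_i$ are integrable, Lemma \ref{avg}(a) gives
\begin{equation}\label{twoscale}
\E\int_0^T\Psi_t(\eta_t^{(N)},v_t^{(N)})\dd t\longrightarrow\E\int_0^T\Ec\Psi^\circ_t\dd t .
\end{equation}

\begin{lemma}\label{real}
If $\cD_t(\eta_j,w_j)\le r$ on $D_j$ for each $j$, then, as $N\to\infty$ through powers of two,
\[
\limsup\big\|\zeta^{v^{(N)}}-\zeta-(0,\eta^{(N)})\big\|_*\le C(L,\mu,T)\,r .
\]
\end{lemma}

\begin{proof}
The field $(\delta\sigma^\circ_t,\delta\rho^\circ_t)$ takes values in a finite-dimensional subspace of $M^2_c$, with coefficients in $M^2$. By Lemma \ref{bal}(c) its distance from $\mathcal B$ is at most $r$. Project it on $\mathcal B$ and approximate the coefficients. We obtain finitely many balanced pairs $(\alpha_i,\beta_i)$ and scalar elementary processes $e_i$ such that
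\begin{equation}\label{proj}
\E\int_0^T\Big\|(\delta\sigma^\circ_t,\delta\rho^\circ_t)-\sum_ie_i(t)(\alpha_i,\beta_i)\Big\|_c^2\dd t\le4Tr^2 .
\end{equation}
Let $V_i$ be the potential of $(\alpha_i,\beta_i)$, and put
\[
V^{(N)}=\sqrt{T/N}\sum_ie_i\,(V_i)^N,\qquad(\alpha^{(N)},\beta^{(N)})=\sum_ie_i\big((\alpha_i)^N,(\beta_i)^N\big).
\]
For large dyadic $N$, each $e_i$ is constant in time on every grid interval and can be taken out of both stochastic integrals over that interval. Hence $V^{(N)}$ is an It\^o process with $\mathrm{d}V^{(N)}=\alpha^{(N)}\dd W-\beta^{(N)}\db$. It vanishes at the grid points, and $\|V^{(N)}\|\to0$.

We apply Lemma \ref{stab} to $v^{(N)}$ and $\hat\zeta=(X+V^{(N)},\xi+\eta^{(N)})$. The errors are
\begin{align*}
r^0&=\Ec\,\delta b^\circ-\delta b(\eta^{(N)},v^{(N)}),\qquad r^1=-\Ec\,\delta b^\circ+O(|V^{(N)}|),\\
(r^2,r^3)&=(\alpha^{(N)},\beta^{(N)})-(\delta\sigma,\delta\rho)(\eta^{(N)},v^{(N)})+O(|V^{(N)}|).
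\end{align*}
The contribution of $r^0$ tends to zero by \eqref{expand} and Lemma \ref{avg}(b). Also $|\Ec\,\delta b^\circ|\le r$. Finally, expand the squared norm of the main part of $(r^2,r^3)$ by \eqref{expand}. Its terms have the forms $cc'(\chi\chi')^N$, $ce(\chi\alpha)^N$ and $ee'(\alpha\alpha')^N$, and the same with $\beta$ in place of $\alpha$. Lemma \ref{avg}(a) applies to them with $p=\infty$, $2$ and $1$ respectively. So $\|(r^2,r^3)\|^2$ tends to the left side of \eqref{proj}, and the claim follows.
\end{proof}

To use Lemma \ref{real} we need test pairs that change the control on a set of measure $\theta$ and have defect $O(\theta)$, rather than the natural order $\sqrt\theta$. By Lemma \ref{bal}(b), the obstruction lies in the parts of a process that depend on one noise only. We remove these parts without changing the law of the process.

A \emph{rearrangement} is a map $\cS$ on adapted processes of the cell with three properties:
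\begin{itemize}
\item $\cS\Psi(\varphi_1,\dots,\varphi_j)=\Psi(\cS\varphi_1,\dots,\cS\varphi_j)$ for Borel functions $\Psi$;
\item $\cS\varphi$ and $\varphi$ have the same law under $\mathrm{d}s\otimes\mathrm{d}P'$;
\item $\cS$ maps balanced pairs to balanced pairs.
\end{itemize}
Rearrangements are linear isometries of $M^2_c$, and their compositions are rearrangements.

\begin{lemma}\label{scramble}
Let $\varphi\in M^2_c$ have mean zero and let $\varepsilon>0$. There is a rearrangement $\cS$ with $\|P_W\cS\varphi\|_c+\|P_B\cS\varphi\|_c\le\varepsilon$.
\end{lemma}

\begin{proof}
Fix $\tau\in(0,\frac12)$, an integer $M$, and positive integers $N_j$ indexed by $j\in\mathbf Z/M\mathbf Z$. Let $\nu_1$ be a function of $W'_\tau$ and $\nu_2$ a function of $B'_1-B'_{1-\tau}$, both uniform on $\mathbf Z/M\mathbf Z$. Put $\nu=\nu_1+\nu_2$ and $I=[\tau,1-\tau]$. For an adapted process $\psi$, let $\psi^{[N]}$ consist of copies of $\psi$ on $N$ equal subintervals of $I$. Define
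\[
\cS\psi=\sum_j\one_{\{\nu=j\}}\psi^{[N_j]}\quad\text{on }I,
\]
and let $\cS\psi$ be a single copy of $\psi$ on each of $[0,\tau]$ and $[1-\tau,1]$.

The variable $\nu$ is $\cF^{W'}_\tau\vee\cF^{B'}_{1-\tau,1}$-measurable. Hence $\cS\psi$ is adapted, and $\one_{\{\nu=j\}}$ can be taken out of both stochastic integrals over $I$. By \eqref{scal}, $\cS$ preserves balanced pairs. It commutes with pointwise operations. It preserves laws because $\nu$ is independent of the increments on $I$. So $\cS$ is a rearrangement.

Given $W'$, the variable $\nu$ is uniform and independent of the increments of $B'$ on $I$. The same holds with $W'$ and $B'$ exchanged. Therefore, on $I$,
\[
P_W\cS\varphi=\frac1M\sum_j(P_W\varphi)^{[N_j]},\qquad P_B\cS\varphi=\frac1M\sum_j(P_B\varphi)^{[N_j]}.
\]
Both $P_W\varphi$ and $P_B\varphi$ have mean zero. By Lemma \ref{avg}(a), applied on $I$, the sequences $(P_W\varphi)^{[N]}$ and $(P_B\varphi)^{[N]}$ tend weakly to zero in $L^2(I\times\Omega')$. We choose the $N_j$ successively so that distinct terms of each sum have inner product at most $1/M$. Then $\|P_W\cS\varphi\|_c^2$ and $\|P_B\cS\varphi\|_c^2$ are at most $2\tau\|\varphi\|_c^2+(\|\varphi\|_c^2+1)/M$. It remains to take $\tau$ small and $M$ large.
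\end{proof}

Let $\cK$ be the space of pairs $(\eta,\psi)\in M_c^2$, with $\eta=(\eta^z,\eta^Z)$ and $\psi=(-\psi^G,\psi^g)$, for which $(\psi^g,\eta^z)$ and $(\eta^Z,\psi^G)$ are balanced. Rearrangements preserve $\cK$. By Lemma \ref{bal}, every $(\eta,\psi)\in\cK$ satisfies
\begin{equation}\label{K}
\Ec\eta=0,\qquad\Ec\psi=0,\qquad\|\psi\|_c=\|\eta\|_c,\qquad\Ec\ip{\psi}{\eta}=0,
\end{equation}
and every test pair satisfies
\begin{equation}\label{distK}
\operatorname{dist}\big((\eta,a_t(\eta,w)),\cK\big)\le R_t(\eta,w)\le\sqrt2\operatorname{dist}\big((\eta,a_t(\eta,w)),\cK\big).
\end{equation}
From now on
\[
c_0=1+2(L+1)/\mu .
\]

\begin{lemma}\label{corrector}
Fix $(t,\omega)$, a test pair $(\eta,w)$ and $\varepsilon>0$. There are a rearrangement $\cS$ and $(\hat\eta,\hat\psi)\in\cK$ such that
\[
\|\hat\eta-\cS\eta\|_c\le c_0R_t(\eta,w),\qquad
\big\|a_t(\hat\eta,\cS w)-\Ec a_t(\hat\eta,\cS w)-\hat\psi\big\|_c\le\varepsilon .
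\]
\end{lemma}

\begin{proof}
Write $a=a_t$ and $R=R_t(\eta,w)$. Put
\[
\lambda=\frac{\mu}{(L+1)^2},\qquad\kappa_0=\sqrt{1-\lambda\mu},\qquad\kappa=1-\frac{\lambda\mu}2 .
\]
Since $\mu\le L$, we have $0<\kappa_0<\kappa<1$. By \eqref{distK} there is $(\eta_0,\psi_0)\in\cK$ within distance $R$ of $(\eta,a(\eta,w))$. Let $w_0=w$. Given $(\eta_j,\psi_j)\in\cK$ and $w_j$, define
\[
r_j=a(\eta_j,w_j)-\Ec a(\eta_j,w_j)-\psi_j .
\]
This is the centered version of $a(\eta_j,w_j)-\psi_j$. In particular $\|r_0\|_c\le(L+1)R$.

We stop when $\|r_j\|_c\le\varepsilon$. Otherwise write $r_j=(r_j^z,r_j^Z)$. By Lemma \ref{scramble} there is a rearrangement $\cS_j$ such that
\[
\eta'=\big((1-P_B)\cS_jr^z_j,\ (1-P_W)\cS_jr_j^Z\big)
\]
satisfies $\|\eta'-\cS_jr_j\|_c\le(\kappa-\kappa_0)\|r_j\|_c$. Also $\|\eta'\|_c\le\|r_j\|_c$. By Lemma \ref{bal}(b) there is $\psi'$ with $(\eta',\psi')\in\cK$. Set
\[
\eta_{j+1}=\cS_j\eta_j+\lambda\eta',\qquad\psi_{j+1}=\cS_j\psi_j+\lambda\psi',\qquad w_{j+1}=\cS_jw_j,
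\]
so that $(\eta_{j+1},\psi_{j+1})\in\cK$. The difference $D=a(\eta_{j+1},w_{j+1})-a(\cS_j\eta_j,w_{j+1})$ satisfies $|D|\le\lambda L|\eta'|$ and, by \eqref{mono}, $\ip{D}{\eta'}\le-\lambda\mu|\eta'|^2$. Together with \eqref{K} this gives
\[
\|\eta'+D-\lambda\psi'\|_c^2\le\big(1-2\lambda\mu+\lambda^2(L+1)^2\big)\|\eta'\|_c^2=\kappa_0^2\|\eta'\|_c^2 .
\]
Since $r_{j+1}$ is the centered version of $\cS_jr_j+D-\lambda\psi'$, we get $\|r_{j+1}\|_c\le\kappa\|r_j\|_c$. So the procedure stops at some index $j$. With $\cS=\cS_{j-1}\cdots\cS_0$ (the identity if $j=0$),
\[
\|\eta_j-\cS\eta\|_c\le R+\lambda\sum_{i<j}\|r_i\|_c\le R+\frac{\lambda(L+1)R}{1-\kappa}=c_0R .\qedhere
\]
\end{proof}

The remaining error is the constant $\Ec a_t$. Under (H5) it has the required order. For $0<\theta<1$, the \emph{$\theta$-dilution} of a test pair is its copy on $[0,\theta]$, continued by $(0,u_t)$ on $(\theta,1]$. By \eqref{scal}, dilution multiplies the defect by $\sqrt\theta$.

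\begin{lemma}\label{dilute}
Assume also {\rm(H5)}. Fix $(t,\omega)$ and a test pair $(\eta,w)$. For $0<\theta<1$ there are test pairs $(\tilde\eta^\theta,w^\theta)$ and $(\eta^\theta,w^\theta)$ such that:

{\rm(a)} the law of $(\tilde\eta^\theta,w^\theta)$ is $\theta\operatorname{Law}(\eta,w)+(1-\theta)\delta_{(0,u_t)}$;

{\rm(b)} $\|\eta^\theta-\tilde\eta^\theta\|_c\le c_0\sqrt\theta\,R_t(\eta,w)$;

{\rm(c)} $\cD_t(\eta^\theta,w^\theta)=O(\theta)$ and $\Ec\ip{a_t(\eta^\theta,w^\theta)}{\eta^\theta}=O(\theta^{3/2})$.
\end{lemma}

\begin{proof}
Apply Lemma \ref{corrector}, with $\varepsilon=\theta$, to the $\theta$-dilution of $(\eta,w)$. Let $(\tilde\eta^\theta,w^\theta)$ be the rearranged dilution, and let $(\eta^\theta,\psi^\theta)$ be the resulting element of $\cK$. Then (a) and (b) hold, and so $\|\eta^\theta\|_c=O(\sqrt\theta)$.

The quantity $|\delta A_t(\eta',v)-A_\xi(t,\zeta_t,u_t)\eta'|$ is at most $L'|\eta'|^2$ if $v=u_t$, and at most $|\delta A_t(0,v)|+2L|\eta'|$ for every $v$. Moreover $\Ec\eta^\theta=0$, and $\{w^\theta\neq u_t\}$ has measure at most $\theta$. Hence
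\[
|\Ec\,\delta A_t(\eta^\theta,w^\theta)|\le L'\|\eta^\theta\|_c^2+\theta\,\Ec|\delta A_t(0,w)|+2L\sqrt\theta\,\|\eta^\theta\|_c=O(\theta).
\]
This bounds the means of both $\delta b_t$ and $a_t$. Consequently $\|a_t(\eta^\theta,w^\theta)-\psi^\theta\|_c=O(\theta)$, and (c) follows from (a), \eqref{distK} and \eqref{K}.
\end{proof}

\section{The maximum principle in global form}

For $\pi=(p,q,k,K)$ in the same space as $\zeta$, the Hamilton function is
\begin{equation}
H(t,\zeta,v,\pi)=\ip{\pi}{A}+l=\ip qf-\ip pF-\ip kG+\ip Kg+l .
\end{equation}
The adjoint equation along $(\zeta,u)$ is that of \cite{ZS}:
\begin{equation}\label{adj}
\left\{\begin{array}{l}
\mathrm{d}p_t=-H_Y\dd t-H_Z\dd W_t-k_t\db_t,\\
\mathrm{d}q_t=-H_y\dd t-H_z\db_t+K_t\dd W_t,\\
p_0=-\gamma_Y(Y_0),\qquad q_T=-h_y(y_T)^\top p_T+\Phi_y(y_T).
\end{array}\right.
\end{equation}
It has the form \eqref{sys} with coefficient $-A_\zeta^\top\pi-l_\zeta$ and satisfies (H3)$'$. By Proposition \ref{wp} it has a unique solution $\pi\in M^2$. We write $H_t(\zeta',v)=H(t,\zeta',v,\pi_t)$ and $H_\zeta(t)=\partial_\zeta H_t(\zeta_t,u_t)$. As in the introduction,
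\begin{equation}
\cE_t(\eta,v)=H_t\big(\zeta_t+(0,\eta),v\big)-H_t(\zeta_t,u_t)-\ip{H_\xi(t)}{\eta}.
\end{equation}
The gradient in $\eta$ is denoted by $\nabla\cE_t$. Both $\cE_t$ and $\nabla\cE_t$ vanish at $(0,u_t)$.

Let $v\in\cU_{ad}$ and $\Delta\zeta=\zeta^v-\zeta$. It\^o's formula for $\ip q{\Delta y}+\ip p{\Delta Y}$ gives the exact identity
\begin{equation}\label{identity}
\begin{aligned}
J(v)-J(u)={}&\E\int_0^T\big[H_t(\zeta^v_t,v_t)-H_t(\zeta_t,u_t)-\ip{H_\zeta(t)}{\Delta\zeta_t}\big]\dd t\\
&+\E\big[\Phi(y^v_T)-\Phi(y_T)-\ip{\Phi_y(y_T)}{\Delta y_T}\big]\\
&+\E\big[\gamma(Y^v_0)-\gamma(Y_0)-\ip{\gamma_Y(Y_0)}{\Delta Y_0}\big]\\
&-\E\ip{p_T}{h(y^v_T)-h(y_T)-h_y(y_T)\Delta y_T}.
\end{aligned}
\end{equation}

\begin{lemma}[Variational inequality]\label{vi}
Assume {\rm(H1)--(H4)} and let $u$ be optimal. For almost every $(t,\omega)$, every family of test pairs with $\cD_t(\eta^\theta,w^\theta)=O(\theta)$ as $\theta\downarrow0$ satisfies
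\[
\limsup_{\theta\downarrow0}\ \theta^{-1}\Ec\cE_t(\eta^\theta,w^\theta)\ge0 .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: reduction to countably many pairs.} For $r>0$ put
\[
I_t(r)=\inf\{\Ec\cE_t(\eta,w):\cD_t(\eta,w)<r\}\in[-\infty,0].
\]
Fix a countable dense set $\cU_0\subset\cU$, and a countable algebra generating the adapted subsets of the cell up to null sets. Consider the simple pairs with level sets in this algebra, rational $\eta$, and $w$ valued in $\cU_0\cup\{*\}$. At any $(t,\omega)$, every test pair $(\eta,w)$ is an $L^2$ limit of such pairs $(\eta_i,w_i)$, with $\one_{\{w_i=*\}}\to\one_{\{w=u_t\}}$ in measure. By the continuity and growth assumptions, $\Ec\cE_t(\eta_i,w_i)\to\Ec\cE_t(\eta,w)$ and $\limsup\cD_t(\eta_i,w_i)\le\cD_t(\eta,w)$. So the infimum may be taken over this countable family, and $I_t(r)$ is adapted.

\emph{Step 2: $I_t(r)/r\to0$ in $\mathrm{d}t\otimes\mathrm{d}P$-measure.} Suppose not. Then there are $\varepsilon>0$ and $r_i\downarrow0$ such that $\{I_t(r_i)<-\varepsilon r_i\}$ has measure greater than $\varepsilon$. Fix $i$. By Step 1 there are finitely many disjoint adapted sets $D_j$, of total measure at least $\varepsilon$, and simple pairs with
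\[
\cD_t(\eta_j,w_j)<r_i,\qquad\Ec\cE_t(\eta_j,w_j)<-\varepsilon r_i\qquad\text{on }D_j .
\]
Let $(\eta^i,v^i)$ be the variation \eqref{var}, and put $e^i=\zeta^{v^i}-\zeta-(0,\eta^i)$. By \eqref{twoscale} and Lemma \ref{real}, we can choose $N$, depending on $i$, so large that
\begin{gather}
\E\int_0^T\cE_t(\eta^i_t,v^i_t)\dd t\le-\tfrac12\varepsilon^2r_i,\qquad\|e^i\|_*\le Cr_i,\label{s1}\\
\E\int_0^T\big(|\eta^i|^2+|v^i-u|^2+\one_{\{v^i\ne u\}}\big)\dd t\le2Tr_i,\label{s2}
\end{gather}
with $C$ independent of $i$. For $v=v^i$, the first integrand in \eqref{identity} equals
\[
\cE_t(\eta^i_t,v^i_t)+\int_0^1\ip{\Theta^i_t(\lambda)}{e^i_t}\dd\lambda,\qquad
\Theta^i_t(\lambda)=\partial_\zeta H_t\big(\zeta_t+(0,\eta_t^i)+\lambda e_t^i,v_t^i\big)-H_\zeta(t).
\]
By \eqref{s1} and \eqref{s2}, $\eta^i$ and $e^i$ tend to zero in $L^2$, and $v^i=u$ outside sets of vanishing measure. So $\Theta^i\to0$ in measure in $(t,\omega,\lambda)$. Furthermore
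\[
|\Theta^i|\le C\big(\Gamma+|\pi|+|\zeta|+|u|+|\eta^i|+|e^i|+|v^i-u|\big),
\]
and the right side converges in $L^2$. By uniform integrability $\Theta^i\to0$ in $L^2$, so the term containing $\Theta^i$ contributes $o(r_i)$ to \eqref{identity}. The increments $\Delta y_T$ and $\Delta Y_0$ are $O(r_i)$ in $L^2$ by \eqref{s1}. The same argument therefore shows that the three boundary terms are $o(r_i)$; in the last one we use $p_T\in L^2$ and the boundedness of $h_y$. Thus $J(v^i)-J(u)\le-\frac12\varepsilon^2r_i+o(r_i)$, which contradicts optimality.

\emph{Step 3: conclusion.} By Step 2 there is a deterministic sequence $r_i\downarrow0$ with $I_t(r_i)/r_i\to0$ almost everywhere. Fix such a point, and suppose that $\cD_t(\eta^\theta,w^\theta)<M\theta$ for small $\theta$. Along $\theta_i=r_i/M$ we have $\Ec\cE_t(\eta^{\theta_i},w^{\theta_i})\ge I_t(r_i)=o(\theta_i)$.
\end{proof}

We call $\Lambda\ge0$ a \emph{semiconcavity constant} at $(t,\omega)$ if, for all $\eta,\eta'$ and $v\in\cU$,
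\begin{equation}\label{semi}
\cE_t(\eta+\eta',v)\le\cE_t(\eta,v)+\ip{\nabla\cE_t(\eta,v)}{\eta'}+\tfrac12\Lambda|\eta'|^2 .
\end{equation}
Under (H5) one may take $\Lambda=L'(1+|\pi_t|)$. If $H_t$ is concave in $(z,Z)$, one may take $\Lambda=0$. We can now state the main result.

\begin{theorem}\label{main}
Assume {\rm(H1)--(H5)}, with arbitrary $n,d,m\ge1$. Let $u$ be an optimal control, $\zeta$ its trajectory, and $\pi$ the solution of \eqref{adj}. For almost every $(t,\omega)$, and every semiconcavity constant $\Lambda$ at that point, the following hold.

{\rm(i)} Every test pair $(\eta,w)$, with $R=R_t(\eta,w)$, satisfies
\begin{equation}\label{master}
\Ec\cE_t(\eta,w)+c_0R\,\|\nabla\cE_t(\eta,w)\|_c+\tfrac12\Lambda c_0^2R^2\ge0 .
\end{equation}

{\rm(ii)} For each $v\in\cU\setminus\{u_t\}$ there are test pairs $(\eta^\theta,w^\theta)$, $0<\theta<1$, such that $w^\theta=v$ on a set of measure $\theta$, $w^\theta=u_t$ elsewhere, $\|\eta^\theta\|_c=O(\sqrt\theta)$ and $R_t(\eta^\theta,w^\theta)=o(\sqrt\theta)$. Every such family satisfies
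\begin{equation}\label{eff}
\liminf_{\theta\downarrow0}\ \theta^{-1}\Ec\cE_t(\eta^\theta,w^\theta)\ge0 .
\end{equation}

{\rm(iii)} For each $v\in\cU$,
\begin{equation}\label{explicit}
H_t(\zeta_t,v)+\frac1\mu\,|a_t(0,v)|\,\big|\partial_\xi H_t(\zeta_t,v)-\partial_\xi H_t(\zeta_t,u_t)\big|+\frac{\Lambda}{2\mu^2}|a_t(0,v)|^2\ \ge\ H_t(\zeta_t,u_t).
\end{equation}
Here $|a_t(0,v)|^2=|g(t,\zeta_t,v)-g(t,\zeta_t,u_t)|^2+|G(t,\zeta_t,v)-G(t,\zeta_t,u_t)|^2$.
\end{theorem}

\begin{proof}
Fix a point at which the conclusion of Lemma \ref{vi} holds.

(i) Take the pairs of Lemma \ref{dilute}, and put $x_\theta=\theta^{-1/2}\|\eta^\theta-\tilde\eta^\theta\|_c$. By \eqref{semi}, Lemma \ref{dilute}(a) and the Cauchy--Schwarz inequality,
\begin{equation}\label{upper}
\theta^{-1}\Ec\cE_t(\eta^\theta,w^\theta)\le\Ec\cE_t(\eta,w)+x_\theta\|\nabla\cE_t(\eta,w)\|_c+\tfrac12\Lambda x_\theta^2 .
\end{equation}
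By Lemma \ref{dilute}(c) and Lemma \ref{vi}, the upper limit of the left side is nonnegative. Since $x_\theta\le c_0R$, we obtain \eqref{master}.

(ii) Lemma \ref{dilute}, applied to the constant pair $(0,v)$, gives such a family. For any such family, (H5) gives $\|\nabla\cE_t(\eta^\theta,w^\theta)\|_c=O(\sqrt\theta)$. So the last two terms of \eqref{master} are $o(\theta)$, and \eqref{eff} follows.

(iii) Use again the family built from $(0,v)$, for which $\tilde\eta^\theta=0$. By \eqref{mono} and Lemma \ref{dilute}(c),
\[
\mu\|\eta^\theta\|_c^2\le\Ec\ip{a_t(0,w^\theta)-a_t(\eta^\theta,w^\theta)}{\eta^\theta}\le\sqrt\theta\,|a_t(0,v)|\,\|\eta^\theta\|_c+O(\theta^{3/2}).
\]
Hence $\limsup x_\theta\le|a_t(0,v)|/\mu$. Inserting this in \eqref{upper} gives \eqref{explicit}.
\end{proof}

The next theorem does not use (H5).

\begin{theorem}\label{mainC1}
Assume {\rm(H1)--(H4)} and let $u$ be optimal. For almost every $(t,\omega)$ the following hold.

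{\rm(i)} $\Ec\cE_t(\eta,w)\ge0$ for every test pair with $R_t(\eta,w)=0$. In particular \eqref{plain} holds for each $v\in\cU$ with $a_t(0,v)=0$.

{\rm(ii)} $\cE_t(\eta,v)\ge0$ whenever $\delta\sigma_t(\eta,v)=c\,e_1^\top$ and $\delta\rho_t(\eta,v)=c\,e_2^\top$ for some $c\in\R^{2n}$ and unit vectors $e_1\in\R^d$, $e_2\in\R^m$.

{\rm(iii)} Let $d=m=1$, with $n$ arbitrary. For each $v\in\cU$ and each choice of sign, the system
\begin{equation}\label{alg}
\begin{aligned}
\eta^z&=\pm\big[g(t,y_t,Y_t,z_t+\eta^z,Z_t+\eta^Z,v)-g(t,\zeta_t,u_t)\big],\\
\eta^Z&=\pm\big[G(t,y_t,Y_t,z_t+\eta^z,Z_t+\eta^Z,v)-G(t,\zeta_t,u_t)\big],
\end{aligned}
\end{equation}
with the same sign in both lines, has a unique solution, and
\begin{equation}\label{weier}
\begin{aligned}
&H(t,y_t,Y_t,z_t+\eta^z,Z_t+\eta^Z,v,\pi_t)-\ip{H_z(t)}{\eta^z}-\ip{H_Z(t)}{\eta^Z}\\
&\qquad\ge H(t,y_t,Y_t,z_t,Z_t,u_t,\pi_t).
\end{aligned}
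\end{equation}
\end{theorem}

\begin{proof}
(i) The $\theta$-dilution has size $O(\theta)$ and mean excess $\theta\,\Ec\cE_t(\eta,w)$, so Lemma \ref{vi} applies. For the second claim take the constant pair $(0,v)$.

(ii) The process $S_s=\ip{e_1}{W'_s}+\ip{e_2}{B'_1-B'_s}$ is adapted, and each $S_s$ is standard normal. Since $|e_1|=|e_2|$, the second order terms in It\^o's formula cancel. For $\Psi\in C^2$ with bounded derivatives we get
\[
\Psi(S_1)-\Psi(S_0)=\int_0^1\Psi'(S)e_1^\top\dd W'-\int_0^1\Psi'(S)e_2^\top\db' .
\]
By mollification and the isometries, this extends to $\Psi(r)=\min(r^+,\theta)$, with $\Psi'(S)=\chi^\theta:=\one_{\{0<S<\theta\}}$. Consider the test pair equal to $(\eta,v)$ where $\chi^\theta=1$, and to $(0,u_t)$ elsewhere. Its defect is at most $|c|\theta$, and $\Ec\chi^\theta\sim\theta/\sqrt{2\pi}$. So its size is $O(\theta)$. Its mean excess is $\cE_t(\eta,v)\,\Ec\chi^\theta$, and Lemma \ref{vi} gives the claim.

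(iii) The system \eqref{alg} reads $a_t(\eta,v)\mp(-\eta^Z,\eta^z)=0$. The second term is skew-symmetric in $\eta$, so the left side is Lipschitz and satisfies \eqref{mono}. Adding a small multiple of it to the identity gives a contraction. Hence there is a unique solution. It satisfies $\delta\sigma_t=\pm\delta\rho_t$, and (ii) applies with $e_1=1$, $e_2=\pm1$.
\end{proof}

\begin{remark}
(a) If $g$ and $G$ do not contain the control, Theorem \ref{mainC1}(i) gives \cite[Theorem 10]{ZS}, for every $n$. Continuity in $v$ was used only in Step 1 of Lemma \ref{vi}. For coefficients that are merely jointly measurable and $C^1$ in $\zeta$, the same proof works for test pairs with $w\in\{u_t,v\}$, and gives \eqref{plain} almost everywhere for each fixed $v$.

(b) Assume (H5), let $\cU$ be convex, and let $A,l$ be differentiable in $v$. Apply \eqref{explicit} to $u_t+\varepsilon(v-u_t)$. The correction terms are $o(\varepsilon)$, and we recover the condition $\ip{H_v}{v-u_t}\ge0$ of \cite{ZS2}.

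(c) For vector noises, Theorem \ref{mainC1}(ii) cannot replace Theorem \ref{main}. Take $n=m=1$, $d=2$, $G=z+v$ and $g=-Z+Z^\perp$, where $Z^\perp$ is $Z$ rotated by a right angle. Then $\delta\sigma_t$ has rank two unless $\eta^Z=0$. The hypothesis of Theorem \ref{mainC1}(ii) thus forces $c=0$, and then $v=u_t$.
\end{remark}

The principle \eqref{master} is a condition on the two functions $a_t$ and $\cE_t$ at a single point. The next result shows that any other necessary condition on these two functions follows from it, provided that condition is stable under the limit $\varepsilon\downarrow0$ below.

\begin{proposition}\label{converse}
Let $u\in\cU$, and let $a(\xi,v)$ and $\cE(\xi,v)$ be deterministic functions such that $a,\cE,\nabla\cE$ vanish at $(0,u)$. Suppose that $A=(-\mu y,-\mu Y,a(\xi,v))$ and $l=\cE$ satisfy {\rm(H1)--(H5)}, and that \eqref{master} holds for all test pairs, with some constants $c_0,\Lambda\ge0$. Then for each $\varepsilon>0$ there is a problem satisfying {\rm(H1)--(H5)} for which the constant control $u$ is optimal, $a_t=a$, and
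\[
\cE_t(\eta,v)=\cE^\varepsilon(\eta,v):=\cE(\eta,v)+\varepsilon\big(|\eta|^2+|\nabla\cE(0,v)|^2\big).
\]
\end{proposition}

\begin{proof}
Work on the cell, with $T=1$, $x=0$, $h=0$ and the given $A$. For a constant $M$ put
\[
l=\cE^\varepsilon(\xi,v)+M|X|^2,\qquad\Phi=M|y|^2,\qquad\gamma=M|Y|^2 .
\]
The control $u$ has $\zeta=0$, $\pi=0$ and $J(u)=0$, so $a_t$ and $\cE_t$ are as stated. For $v\in\cU_{ad}$, the pair $(\xi^v,v)$ is a test pair. By the state equation, its defect satisfies
\[
R^2=\E'\Big|X^v_1-X^v_0-\int_0^1b\dd s\Big|^2\le3\big(\E'|y^v_1|^2+\E'|Y^v_0|^2+\mu^2\|X^v\|_c^2\big).
\]
Also $|\nabla\cE(\xi,v)|\le L'|\xi|+|\nabla\cE(0,v)|$. So \eqref{master} and Young's inequality give $\Ec\cE^\varepsilon(\xi^v,v)\ge-C_\varepsilon R^2$, with $C_\varepsilon$ independent of $v$. For $M=3C_\varepsilon(1+\mu^2)$ we conclude that $J(v)\ge0$.
\end{proof}

We close the section with a linear quadratic example in which \eqref{plain} fails and \eqref{weier} decides optimality exactly.

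\begin{example}\label{ex}
Let $n=d=m=1$, $\cU=\{0,1\}$, $\mu\ge1$ and $c\in\R$. Consider
\[
\left\{\begin{array}{l}
\mathrm{d}y_t=-\mu Y_t\dd t+(v_t-\mu Z_t)\dd W_t-z_t\db_t,\\
\mathrm{d}Y_t=-\mu^3y_t\dd t-\mu z_t\db_t+Z_t\dd W_t,\\
y_0=0,\qquad Y_T=\mu y_T,
\end{array}\right.
\]
\[
J(v)=\E\Big[\int_0^T\big(2\mu^2y_t^2+z_t^2+Z_t^2-cv_t^2\big)\dd t+y_T^2\Big].
\]
Conditions (H1)--(H5) hold, with monotonicity constant $\mu$. The solution is $Y=\mu y$ and $Z=\mu v/(1+\mu^2)$, where
\[
\mathrm{d}y=-\mu^2y\dd t+\frac{v}{1+\mu^2}\dd W-z\db .
\]
It\^o's formula for $y^2$ then gives
\[
J(v)=\Big(\frac1{1+\mu^2}-c\Big)\E\int_0^Tv_t^2\dd t .
\]
Thus $u=0$ is optimal if and only if $c\le1/(1+\mu^2)$.

For this control $\zeta=\pi=0$ and $\cE_t(\eta,v)=|\eta|^2-cv^2$. The inequality \eqref{plain} says $c\le0$, so it fails at an optimal control when $0<c\le1/(1+\mu^2)$. The solutions of \eqref{alg} are $(\eta^z,\eta^Z)=(\pm v,\mu v)/(1+\mu^2)$, and \eqref{weier} says exactly $c\le1/(1+\mu^2)$. Finally \eqref{explicit}, with $\Lambda=2$, says $c\le1/\mu^2$. Letting $\mu\to\infty$ shows that the factor $\frac12$ in \eqref{explicit} cannot be replaced by a smaller absolute constant.
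\end{example}

\section{Applications to nonzero sum doubly stochastic differential games}

If $H$ is concave in $(z,Z)$ and $H_z,H_Z$ do not contain the control, both correction terms in \eqref{explicit} vanish. Then \eqref{plain} holds although the diffusions are controlled and $\cU$ is not convex. We use this to characterize equilibria of games with arbitrary action sets, for instance finite ones.

Player $i\in\{1,\dots,M\}$ chooses a process $v^i\in M^2$ with values in a set $\cU^i$. The state solves \eqref{sys} with $v=(v^1,\dots,v^M)$, an affine function $h$, and
\[
A(t,\zeta,v)=A^0(t)\zeta+A^1(t,v).
\]
The cost $J^i$ of player $i$ has the form \eqref{cost}, with running cost $l^i_0(t,y,Y)+l^i_1(t,v)$ and boundary costs $\Phi^i,\gamma^i$. A profile $u$ is an open-loop Nash equilibrium if no player can lower his own cost by changing only his own control. We write $u^{-i}$ for the controls of the other players.

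\begin{theorem}
Suppose that {\rm(H1)--(H4)} hold for each player's cost, with $\cU=\prod_i\cU^i$, and that $l^i_0(t,\cdot)$, $\Phi^i$ and $\gamma^i$ are convex. Let $u$ be an admissible profile, and let $\pi^i$ solve \eqref{adj} for the cost $J^i$ along $u$. Then $u$ is an open-loop Nash equilibrium if and only if, for each $i$ and almost every $(t,\omega)$, the action $u^i_t$ minimizes
\[
\mathcal H^i_t(w)=\ip{\pi^i_t}{A^1(t,w,u^{-i}_t)}+l^i_1(t,w,u^{-i}_t)\qquad\text{over }w\in\cU^i .
\]
\end{theorem}

\begin{proof}
Fix $i$ and freeze $u^{-i}$. The problem of player $i$ satisfies (H1)--(H5), with $\Gamma$ increased by a multiple of $|u^{-i}|$. Its Hamilton function is affine in $\xi$, with a slope that does not depend on the control. If $u^i$ is optimal, \eqref{explicit} with $\Lambda=0$ gives the minimum condition.

Conversely, suppose that the minimum condition holds, and consider \eqref{identity} for this problem. The term containing $h$ vanishes, and the terms containing $\Phi^i$ and $\gamma^i$ are nonnegative by convexity. The integrand is $\mathcal H^i_t(v^i_t)-\mathcal H^i_t(u^i_t)$ plus the first order Taylor remainder of the convex function $l_0^i$, so it is nonnegative as well. Hence $J^i(v^i,u^{-i})\ge J^i(u)$ for every admissible $v^i$.
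\end{proof}

\end{document}
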